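\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assmp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hf}{\widehat f}
\newcommand{\hx}{\widehat\xi}
\newcommand{\hC}{\widehat C}
\newcommand{\hL}{\widehat L}
\newcommand{\hg}{\widehat g}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}

\title{Variable Selection with Power Series Kernels:\\ The Exact Penalty Range and Exponentially Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the two-stage method of Matsui et al., which fits a function with a power series kernel and then selects variables by an $\ell_1$-penalized rescaling of the inputs. Their consistency theorem concerns a fixed dimension $d$, a global minimizer of a non-convex problem, and a penalty $\eta_n$ that dominates the first-stage error. We strengthen it in three ways. (1) The penalty only has to dominate the squared error, and one sweep of coordinate minimization finds the relevant variables. (2) For regression and density-ratio estimation we determine the exact range of penalties. With the exponential kernel, the method is consistent for every target if and only if $\eta_n\to0$ and $n\eta_n\gg(\log n/\log\log n)^{d+1}$. (3) If the kernel is learned by a convex program, consistency holds whenever $\log d=o(n)$, which is optimal. The covariates may be strongly dependent, and no irrepresentable, restricted eigenvalue or source condition is assumed.
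\end{abstract}

\section{Introduction}

A kernel estimator normally uses every covariate, even when its target depends on only a few. Matsui, Kumagai, Kanamori, Nishikimi and Kanamori \cite{MK} proposed a remedy that covers regression, density-ratio estimation and other quadratic losses. A first stage computes an estimator $\hf$ in the reproducing kernel Hilbert space (RKHS) of a power series (PS) kernel. A second stage applies the non-negative garrote (NNG) to the inputs of $\hf$, with penalty $\eta_n$.

Theorem 1 of \cite{MK} shows that, in fixed dimension, a global minimizer of the second stage selects the correct variables with probability tending to one. It assumes that $\hf$ converges in the RKHS norm, say at rate $\delta_n$. Under the sufficient conditions verified there, it requires $\eta_n\to0$ and $\eta_n\gg\delta_n+\sqrt{\log n/n}$. Here $u_n\gg v_n$ means $u_n/v_n\to\infty$. The rate $\delta_n$ depends on the unknown target.

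In this paper, we prove the following.
\begin{itemize}
\item The condition $\eta_n\gg\delta_n^2+1/n$ suffices, the error may be measured in a weaker norm, and global optimization is unnecessary (Theorem~\ref{t1}).
\item For a class of kernels that includes the exponential kernel, we give an explicit condition on $\eta_n$ that is necessary and sufficient for the unchanged algorithm (Theorem~\ref{t2}). Convergence in the RKHS norm is not assumed.
\item When the first stage also optimizes the kernel, a finite-sample guarantee holds in every dimension (Theorem~\ref{t3}). It gives consistency when $\log d=o(n)$ for every fixed target in the RKHS of any PS kernel. For polynomials of bounded degree with boundedly many terms, it detects squared signals of the minimax order $(\log d)/n$.
\end{itemize}

Section~\ref{s2} describes the learning problems and Section~\ref{s3} the algorithm. Section~\ref{s4} states the results, and Section~\ref{s5} discusses what remains open. The proofs are in the appendices.

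\subsection{Related Work}

The NNG is due to Breiman \cite{Br}. Its consistency in linear models was proved in \cite{YL,Zou} and extended to high dimension in \cite{ZJL}. Zou's result already allows penalties just above $1/n$. Theorems~\ref{t1} and~\ref{t2} give the nonparametric counterpart of this scale.

Among kernel methods, Rosasco et al.\ \cite{Ro} penalize derivatives and show that the relevant variables are retained. He, Wang and Lv \cite{HWL} obtain exact selection by thresholding the gradients of a kernel-ridge estimator. They assume a source condition and squared gradient norms of larger order than $n^{-1/6}$. Their dimension may grow, and their corollaries for linear and quadratic kernels have $d=o(n)$. Jordan, Liu and Ruan \cite{JLR,RLJ} study stationary points of rescaled kernel objectives when the irrelevant variables are independent of the relevant ones. Bach \cite{Ba} allows exponentially many variables in hierarchical kernel learning, under conditions of irrepresentable type.

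Comminges and Dalalyan \cite{CD} showed that $\log d=o(n)$ is the correct condition in nonparametric regression with boundedly many relevant variables. Their targets need not be analytic, but their procedure uses a known design density and searches over subsets of variables. Theorem~\ref{t3} has a convex first stage, allows an unknown dependent design, and also covers density ratios.

Several ingredients of Theorem~\ref{t3} are borrowed. The equivalence of kernel learning and $\ell_1$ penalization is standard \cite{MP,Ba}, as is the passage from a compatibility inequality to a Lasso bound \cite{BG}. Weights that grow with the complexity of a term appear in \cite{Ba,RW}. Our design assumption is a continuous version of the unbiasedness condition of Klivans and Meka \cite{KM}, who extract coefficients of maximal monomials by conditioning. Their recovery of all coefficients of a degree-$t$ model uses $d^{O(t)}$ samples. The new step here is Lemma~\ref{compat}, in which factorial weights control non-maximal monomials as well, with constants free of $d$.

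\section{Problem Setup}\label{s2}

The covariates lie in $Q=[-a,a]^d$ with $0<a<1$. Every domain allowed in \cite{MK} is contained in such a cube. Let $\cA$ be the space of power series $f(x)=\sum_{\alpha\in\mathbb N_0^d}c_\alpha(f)x^\alpha$ with $\sum_\alpha|c_\alpha(f)|<\infty$. The empirical and expected losses are
\[
\hL(f)=\tfrac12\hC(f,f)-\hg(f),\qquad L(f)=\tfrac12C(f,f)-g(f),
\]
where $\hC,C$ are non-negative symmetric bilinear forms and $\hg,g$ are linear. Put $\|f\|_n^2=\hC(f,f)$ and $\|f\|_C^2=C(f,f)$. The target $f^*$ minimizes $L$ over the model. We want to find the set $S$ of variables that occur in its series, and we write $s=|S|$. With $\zeta=\hg-\hC(f^*,\cdot)$,
\begin{equation}\label{expand}
\hL(f)-\hL(f^*)=\tfrac12\|f-f^*\|_n^2-\zeta(f-f^*).
\end{equation}

\subsection{Regression and density-ratio estimation}

In both problems $x_1,\dots,x_n$ are i.i.d.\ with law $P$, the form $\hC(f,f')$ is $n^{-1}\sum_if(x_i)f'(x_i)$, and $\|\cdot\|_C$ is the norm of $L^2(P)$.
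\begin{itemize}
\item[(R)] We observe i.i.d.\ pairs $(x_i,y_i)$ with $y_i=f^*(x_i)+\varepsilon_i$ and $\E[e^{t\varepsilon_i}\mid x_i]\le e^{\sigma^2t^2/2}$ for all $t$. Here $\hg(f)=n^{-1}\sum_iy_if(x_i)$.
\item[(DR)] We observe a second, independent i.i.d.\ sample $x_1',\dots,x_n'$ from the probability measure $f^*\,dP$, where $0\le f^*\le\sigma$. Here $\hg(f)=n^{-1}\sum_if(x_i')$.
\end{itemize}
In each case $\zeta(f)$ is centered, and
\begin{equation}\label{var}
\E\,\zeta(f)^2\le(\sigma+\sigma^2)\|f\|_C^2/n .
\end{equation}

\subsection{Losses with derivatives}

The density and density-ridge estimators of \cite{MK} evaluate derivatives of $f$ at the sample points. For fixed $d$, these evaluations are uniformly bounded functionals on a Sobolev space $W=H^\nu(Q)$ of large enough integer order $\nu$. Then $\hC$ and $\hg$ are averages of i.i.d.\ square-integrable Hilbert--Schmidt forms and functionals on $W$. Computing their variances gives, in the operator norms of $W$,
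\begin{equation}\label{W}
\|\hC-C\|+\|\hg-g\|=O_P(n^{-1/2}),\qquad \|C\|+\|g\|<\infty .
\end{equation}
The same argument applies to (R) and (DR) with $\nu>d/2$.

\section{Variable Selection with Fixed and Learned Power Series Kernels}\label{s3}

\subsection{Power Series Kernels}

A PS kernel is $k_b(x,y)=\sum_\alpha b_\alpha x^\alpha y^\alpha$ with $b_\alpha\ge0$ and $\sum_\alpha b_\alpha<\infty$. Its RKHS $\cH_b$ has the norm $\|f\|_b^2=\sum_\alpha c_\alpha(f)^2/b_\alpha$, where $c_\alpha(f)=0$ is required if $b_\alpha=0$ \cite{Zw}. The union of these spaces is $\cA$: use the Cauchy--Schwarz inequality for one inclusion and $b_\alpha=|c_\alpha(f)|$ for the other.

To learn the kernel, let $i(\alpha)$ be the number of non-zero entries of $\alpha$, and put
\[
\omega_\alpha=20^{i(\alpha)}\,i(\alpha)!,\qquad \|f\|_\omega=\sum_\alpha\omega_\alpha|c_\alpha(f)| .
\]
The minimum of $\frac12(\|f\|_b^2+\sum_\alpha\omega_\alpha^2b_\alpha)$ over all PS kernels is $\|f\|_\omega$, attained at $b_\alpha=|c_\alpha(f)|/\omega_\alpha$. Thus penalizing by $\|f\|_\omega$ optimizes the function and the kernel together.

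\subsection{Two-Stage Estimator with Adaptive Scaling}

For $\xi\in[0,1]^d$, let $f_\xi(x)=f(\xi\circ x)$, where $\circ$ is the coordinatewise product. Since $c_\alpha(f_\xi)=\xi^\alpha c_\alpha(f)$, scaling increases neither $\|f\|_b$ nor $\|f\|_\omega$. The algorithm has two parameters $\lambda,\eta>0$.

\begin{description}
\item[Step 1.] Compute $\hf$ in one of two ways.\\
(a) \emph{Fixed kernel:} minimize $\hL(f)+\frac\lambda2\|f\|_b^2$ over $\cH_b$.\\
(b) \emph{Learned kernel:} minimize $\hL(f)+\lambda\|f\|_\omega$ over $\cA$.
\item[Step 2.] On $[0,1]^d$, minimize
\[
M(\xi)=F(\xi)+\eta|\xi|_1,\qquad F(\xi)=\hL(\hf_\xi)-\hL(\hf).
\]
\item[Output.] The solution $\hx$ and its support $\{j:\hx_j>0\}$.
\end{description}

Step 1(a) with a global minimizer in Step 2 is the algorithm of \cite{MK}. We also consider cyclic coordinate minimization, which starts at $\one=(1,\dots,1)$ and minimizes $M$ over one coordinate at a time. A \emph{garrote solution} is either a global minimizer or any iterate of this procedure once every coordinate has been visited.

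\section{Theoretical Results: Conditions for Selection Consistency}\label{s4}

A method is \emph{selection consistent} if the support of $\hx$ equals $S$ with probability tending to one. Throughout, $h=\hf-f^*$ and $\hz=\hg-\hC(\hf,\cdot)$. The signal strength and its empirical version are
\[
\Delta=\min_{j\in S}\ \min_{\xi:\,\xi_j=0}\|f^*_\xi-f^*\|_C,\qquad
\widehat\Delta=\min_{j\in S}\ \min_{\xi:\,\xi_j=0}\|\hf_\xi-\hf\|_n .
\]
Conditions on these two quantities are void when $s=0$.

\subsection{General quadratic losses}

\begin{assmp}\label{a1}
The dimension, the kernel and $f^*\in\cH_b$ are fixed, \eqref{W} holds, and $\|f^*_\xi-f^*\|_C>0$ unless $\xi_S=\one$.
\end{assmp}

The last requirement is the identifiability condition in Assumption 2(a) of \cite{MK}.

\begin{thm}\label{t1}
Use Step 1(a) under Assumption~\ref{a1}, and suppose that $\|h\|_{C^{\nu+1}(Q)}=O_P(\delta_n)$. If $\eta_n\to0$ and $\eta_n\gg\delta_n^2+1/n$, then every garrote solution is selection consistent, and $\hx_S\to\one$ in probability.
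\end{thm}

The RKHS norm dominates the $C^{\nu+1}(Q)$ norm up to a constant, so any RKHS rate may serve as $\delta_n$. The theorem follows from a deterministic statement.

\begin{lem}\label{det}
Let $\hf$ come from Step 1(a) or 1(b). Suppose that $\delta>0$ and $\mu_j\ge0$ satisfy $\sum_{j\notin S}\mu_j\le\delta$ and
\[
\|\partial_{\xi_j}\hf_\xi\|_n\le\mu_j,\qquad|\hz(\partial_{\xi_j}\hf_\xi)|\le\delta\mu_j\qquad(j\notin S,\ \xi\in[0,1]^d).
\]
If $\eta\ge16(s+1)\delta^2$ and $\widehat\Delta^2\ge5s\eta$, then every garrote solution has support $S$ and satisfies $\|\hf_{\hx}-\hf\|_n\le3\sqrt{(s+1)\eta}$.
\end{lem}

\subsection{The exact range of penalties}

\begin{assmp}\label{a2}
The dimension, $P$ and the kernel are fixed. The law $P$ has a density on $Q$ that is bounded above and away from zero. For some $A\ge1$ and $\tau\ge0$,
\[
A^{-|\alpha|-1}\le(|\alpha|!)^\tau\, b_\alpha\le A^{|\alpha|+1}\quad\text{for all }\alpha .
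\]
For some $\kappa>1$ and all large $n$, we have $n^{-\kappa}\le\lambda_n\le n^{-1/\kappa}$.
\end{assmp}

The exponential kernel $\exp(\gamma x^Ty)$ has $\tau=1$. The kernel $\prod_j(1-\gamma x_jy_j)^{-1}$ with $0<\gamma<1$ has $\tau=0$. Define the effective degree
\[
m_n=\log n\quad\text{if }\tau=0,\qquad m_n=\frac{\log n}{\log\log n}\quad\text{if }\tau>0 .
\]

\begin{thm}\label{t2}
Consider (R) or (DR) under Assumption~\ref{a2}, with Step 1(a) and a global minimizer in Step 2.
\begin{itemize}
\item[(i)] If $\eta_n\to0$ and $\eta_n\gg m_n^{d+1}(n^{-1}+\lambda_n)$, then for every target $f^*\in\cH_b$ the method is selection consistent and $\hx_S\to\one$ in probability.
\item[(ii)] Let $\lambda_n=O(1/n)$. In (R), let the noise be $N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. Then the method is selection consistent for every target in $\cH_b$ if and only if
\[
\eta_n\to0\quad\text{and}\quad n\eta_n/m_n^{d+1}\to\infty .
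\]
\item[(iii)] In the regression setting of (ii), suppose that $n\eta_n/m_n^d\to0$. Then, for every $f^*\in\cH_b$, all $d$ variables are selected with probability tending to one.
\end{itemize}
\end{thm}

The first stage has about $m_n^d$ degrees of freedom. The additional factor $m_n$ arises because $\hf$ oscillates on the scale $1/m_n$, so an irrelevant variable can improve the fit at a cost of order only $\eta_n/m_n$.

\subsection{Exponentially many variables}

\begin{assmp}\label{a3}
There are $p_0>0$ and $a_0\in(0,a]$ such that, for $X\sim P$ and every $j$, the conditional law of $X_j$ given the other coordinates almost surely dominates $p_0$ times Lebesgue measure on $[-a_0,a_0]$.
\end{assmp}

For example, let the density on $Q$ be proportional to $e^U$, where changing one coordinate changes $U$ by at most a constant. Then the assumption holds with constants free of $d$. No decay of correlations is required.

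\begin{lem}\label{compat}
Under Assumption~\ref{a3}, there is $B=B(a_0,p_0)\ge1$ such that, for every finite $\cT\subset\mathbb N_0^d$ and every $f\in\cA$,
\[
\sum_{\alpha\in\cT}\omega_\alpha|c_\alpha(f)|\le\Gamma(\cT)\|f\|_{L^2(P)}+\tfrac18\|f\|_\omega,
\qquad \Gamma(\cT)=1+\sum_{0\ne\alpha\in\cT}\big(B\,i(\alpha)\big)^{3|\alpha|}.
\]
\end{lem}

\begin{thm}\label{t3}
Consider (R) or (DR) under Assumption~\ref{a3}, with $f^*\in\cA$ and Step 1(b). For any finite $\cT$, put $\Gamma=\Gamma(\cT)$ and $t=\sum_{\alpha\notin\cT}\omega_\alpha|c_\alpha(f^*)|$. Let $0<\rho<1$ and
\begin{equation}\label{lam}
\sqrt{\frac{8(1+\sigma^2)\log(8d/\rho)}{(1-a)n}}\le\lambda\le\frac1{256\,\Gamma^2}.
\end{equation}
With probability at least $1-\rho$, Step 1(b) has a solution, and each solution has the following properties.
\begin{itemize}
\item[(i)] $\|\hf-f^*\|_\omega\le16(\lambda\Gamma^2+t)$.
\item[(ii)] Every garrote solution has support $S$ whenever
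\[
K_a(s+1)(\lambda\Gamma^2+t)^2\le\eta\le\Delta^2/(9s),
\]
where $K_a$ depends only on $a$.
\end{itemize}
If $f^*$ has degree at most $\ell$, the same holds when Step 1(b) is restricted to polynomials of degree at most $\ell$.
\end{thm}

The set $\cT$ is used only in the analysis.

\begin{cor}\label{c1}
In the setting of Theorem~\ref{t3}, fix $a,a_0,p_0,\sigma$, and let $\lambda$ equal the left side of \eqref{lam}.
\begin{itemize}
\item[(i)] Let $f^*$ be a fixed function of $s$ variables, $\rho=1/n$ and $\log d_n=o(n)$. If $\sum_\alpha R^{|\alpha|}|c_\alpha(f^*)|<\infty$ for some $R>1$, then $\eta=1/\log(1/\lambda)$ gives selection consistency. If $f^*$ is entire, so does $\eta=\lambda^c$ for every $0<c<2$.
\item[(ii)] Let $f^*$ be a non-constant polynomial with at most $N$ terms and degree at most $\ell$. There is $K=K(\ell,a,a_0,p_0,\sigma)$ such that $S$ is recovered with probability at least $1-\rho$ if
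\[
n\ge KN^4\log(8d/\rho)\qquad\text{and}\qquad \frac{KsN^4\log(8d/\rho)}{n}\le\eta\le\frac{\Delta^2}{9s}.
\]
\end{itemize}
\end{cor}

Part (i) covers every fixed $f^*\in\cA$ after a change of units. Dividing the covariates by $\sqrt a$ puts them in $[-\sqrt a,\sqrt a]^d$, preserves Assumption~\ref{a3} with new constants, and makes $R=a^{-1/2}$ admissible. In part (ii), $N$ and $s$ may grow as powers of $n$. The restricted algorithm then consists of one convex program in $\binom{d+\ell}{\ell}$ unknowns and $d$ minimizations of univariate polynomials.

The dependence on $d$ and $\Delta$ cannot be improved, by a standard argument. Take (R) with uniform design and $N(0,\sigma^2)$ noise, and the $d\ge2$ targets $\sqrt3\Delta x_j/a$. Each has signal strength $\Delta$, and their pairwise Kullback--Leibler divergences are $n\Delta^2/\sigma^2$. By Fano's inequality, every method fails for one of them with probability at least $1-(n\Delta^2/\sigma^2+\log2)/\log d$.

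\section{Concluding Remarks}\label{s5}

We determined which penalties make the kernel garrote of \cite{MK} consistent for all targets, and we extended the method to the optimal range of dimensions by learning the kernel. Three questions remain. The lower threshold in Theorem~\ref{t2}(ii) is forced by a constant target; for other individual regression targets with $s<d$, parts (i) and (iii) leave a gap of a factor $m_n$. We do not claim that the powers of $N$ and $s$ in Corollary~\ref{c1} are optimal. Finally, our targets are analytic, as in \cite{MK}, and rougher targets are not treated.

\appendix

\section{Some Inequalities for Power Series}

Below, $K$ and $c$ are positive constants that may change from line to line. Let $P_l$ be the orthonormal Legendre polynomials on $[-1,1]$. We use the classical bounds \cite[Chapter 7]{Sz}
\begin{equation}\label{leg}
P_l(z)^2\le l+\tfrac12,\qquad P_l(z)^2\le K(1-z^2)^{-1/2}.
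\end{equation}
The polynomials $\bar P_l=P_l/\sqrt{l+1/2}$ satisfy $(l+1)\bar P_{l+1}=(2l+1)z\bar P_l-l\bar P_{l-1}$. By induction, the absolute values of the coefficients of $P_l$ sum to at most $3^l\sqrt{l+1/2}$.

\subsection{Proof of Lemma~\ref{compat}}

We construct functionals $\Lambda_\alpha$ that are bounded in $L^2(P)$ and approximately extract $c_\alpha$. Applying Assumption~\ref{a3} to one coordinate after another gives, for $I\subset\{1,\dots,d\}$,
\begin{equation}\label{dom}
\E f(X)^2\ge p_0^{|I|}\int_{[-a_0,a_0]^I}\E f(z,X_{I^c})^2\,dz .
\end{equation}

For $k\ge1$, let $\psi_k=\sum_{l\le2k}c_k(P_l)P_l$. Then $\int_{-1}^1\psi_kq=c_k(q)$ for every polynomial $q$ of degree at most $2k$. Moreover,
\[
\|\psi_k\|_2^2\le\sum_{l\le2k}(l+\tfrac12)9^l\le\tfrac12(2k+1)^281^k\le\tfrac12\,27^{2k},
\]
so $|\int_{-1}^1\psi_kz^l\,dz|\le27^k$ for every $l$. For $0<w<1$, put $\phi_k(z)=w^{-k-1}\psi_k(z/w)$ on $[-w,w]$ and $\phi_k=0$ elsewhere. Then $\|\phi_k\|_2\le(27/w^2)^k$, and
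\begin{equation}\label{mom}
\int\phi_kz^l\,dz=0\ \ (l<k),\qquad\int\phi_kz^k\,dz=1,\qquad\Big|\int\phi_kz^l\,dz\Big|\le(27w)^{l-k}\ \ (l>k).
\end{equation}
Indeed, the last integral vanishes for $k<l\le2k$, and for $l>2k$ its absolute value is at most $w^{l-k}27^k$.

Set $\Lambda_0(f)=\E f(X)$. If $\alpha$ has support $I$ of size $i\ge1$, take $w=a_0/(540i)$ and set
\[
\Lambda_\alpha(f)=\int\E f(z,X_{I^c})\prod_{j\in I}\phi_{\alpha_j}(z_j)\,dz .
\]
By the Cauchy--Schwarz inequality, \eqref{dom} and $i\le|\alpha|$,
\begin{equation}\label{Lam}
\omega_\alpha|\Lambda_\alpha(f)|\le(20i)^i\,p_0^{-i/2}(27/w^2)^{|\alpha|}\|f\|_{L^2(P)}\le(Bi)^{3|\alpha|}\|f\|_{L^2(P)}
\end{equation}
for a suitable $B=B(a_0,p_0)$. Also $|\Lambda_0(f)|\le\|f\|_{L^2(P)}$.

Fix a multi-index $\gamma$, and let $k=i(\gamma)$. By \eqref{mom}, $\Lambda_\gamma(x^\gamma)=1$, and $\Lambda_\alpha(x^\gamma)=0$ unless $\alpha\le\gamma$ coordinatewise. For $\alpha\le\gamma$ with support $I$ of size $i\ge1$,
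\[
|\Lambda_\alpha(x^\gamma)|\le\prod_{j\in I}(20i)^{-(\gamma_j-\alpha_j)} .
\]
The sum over all $\alpha$ with this support is at most $(1-\frac1{20i})^{-i}\le\frac{20}{19}$. The bound $\frac{20}{19}$ also holds for $I=\emptyset$. Summing over the subsets $I$ of the support of $\gamma$ gives
\[
\sum_\alpha\omega_\alpha|\Lambda_\alpha(x^\gamma)|\le\frac{20}{19}\sum_{i=0}^k\binom ki20^i\,i!\le\frac{20}{19}e^{1/20}\omega_\gamma\le\frac98\omega_\gamma .
\]
Hence the terms with $\alpha\ne\gamma$ contribute at most $\omega_\gamma/8$. Finally,
\[
c_\alpha(f)=\Lambda_\alpha(f)-\sum_{\gamma\ne\alpha}c_\gamma(f)\Lambda_\alpha(x^\gamma).
\]
Take absolute values, multiply by $\omega_\alpha$, sum over $\cT$, and use \eqref{Lam}. \qed

\subsection{Reduction to polynomials}

In this subsection Assumption~\ref{a2} holds, $n$ is large, and $m=m_n$. Define a Hilbert norm on $\cH_b$ and a weight on the interior of $Q$ by
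\[
\|f\|_\lambda^2=\|f\|_C^2+\lambda\|f\|_b^2,\qquad\varpi(x)=\prod_j(1-x_j^2/a^2)^{-1/2}.
\]
The weight is $P$-integrable, and $1\le\varpi(\xi\circ x)\le\varpi(x)$.

\begin{lem}\label{poly}
There are an integer $D=O(m)$ and a constant $c_0>0$ such that the following hold for all $f\in\cH_b$.
\begin{itemize}
\item[(a)] The Taylor polynomial $\Pi f$ of degree $D$ satisfies $\|f-\Pi f\|_{C^k(Q)}\le K_kn^{-1}\sqrt\lambda\|f\|_b$ for each $k$.
\item[(b)] $\|f\|_{C^k(Q)}\le K_km^{d+2k}\|f\|_\lambda$. If $|x_j|\le a/2$ whenever $\beta_j>0$, then
\[
|\partial^\beta f(x)|^2\le K_\beta m^{d+2|\beta|}\varpi(x)\|f\|_\lambda^2 .
\]
\item[(c)] Every polynomial $q$ of degree at most $c_0m$ satisfies $\lambda\|q\|_b^2\le K\sqrt\lambda\|q\|_C^2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Since $\|x^\alpha\|_{C^k(Q)}\le K_ka^{|\alpha|/2}$, the remainder has norm at most $K_k\|f\|_b(\sum_{|\alpha|>D}b_\alpha a^{|\alpha|})^{1/2}$. The sum is at most $Ka^D$ if $\tau=0$, and at most $K^D(D!)^{-\tau}$ if $\tau>0$. For $D$ a large enough multiple of $m$, it is at most $n^{-\kappa-2}\le\lambda n^{-2}$.

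(b) By \eqref{leg} and the inequalities of Markov and Bernstein for derivatives of polynomials, $|P_l^{(k)}|\le(l+1)^{2k+1/2}$ on $[-1,1]$, and $|P_l^{(k)}|\le K_k(l+1)^k$ on $[-\frac12,\frac12]$. Expand $\Pi f$ in the tensor Legendre basis of $L^2(Q)$. There are at most $(D+1)^d$ terms, and $\|\Pi f\|_{L^2(Q)}\le K\|f\|_\lambda$ by (a). The Cauchy--Schwarz inequality gives both bounds for $\Pi f$; for the second, use the second bound of \eqref{leg} in the undifferentiated coordinates. Part (a) handles the remainder.

(c) If $q$ has degree $l$, the bound on the Legendre coefficients gives $\sum_\alpha c_\alpha(q)^2\le K^{l+1}\|q\|_C^2$. So $\|q\|_b^2\le(AK)^{l+1}(l!)^\tau\|q\|_C^2$. For $l\le c_0m$ and small $c_0$, the factor is $O(n^{1/(2\kappa)})=O(\lambda^{-1/2})$.
\end{proof}

\begin{lem}\label{ident}
For each $f^*\in\cH_b$ there is $c>0$ such that $\|f^*_\xi-f^*\|_C\ge c|\one-\xi_S|_1$ on $[0,1]^d$.
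\end{lem}

\begin{proof}
A non-zero power series has positive $C$-norm, and every $j\in S$ occurs in a monomial of $f^*$. So $f^*-f^*_\xi=\sum_\alpha(1-\xi^\alpha)c_\alpha(f^*)x^\alpha$ has positive norm if $\xi_S\ne\one$. If the claim failed, compactness would give a sequence with $\xi_S\to\one$ and $(\one-\xi_S)/|\one-\xi_S|_1\to\theta$, along which $(f^*-f^*_\xi)/|\one-\xi_S|_1$ tends to zero in $C$-norm. But this quotient converges uniformly on $Q$ to $\sum_\alpha(\theta\cdot\alpha_S)c_\alpha(f^*)x^\alpha$. The limit is non-zero because $\theta\ge0$ and $\theta\ne0$.
\end{proof}

\section{Accuracy of the Fixed-Kernel Estimator}

Consider (R) or (DR) under Assumption~\ref{a2}, and put $r_n^2=m^d(n^{-1}+\lambda)$. We write $\vt$ for any quantity that is $O_P(n^{-c})$ for some $c>0$. Thus $r_n=\vt$, and $\vt$ absorbs powers of $m$. By \eqref{W} and Lemma~\ref{poly}(b), uniformly in $f$ and $f'$,
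\begin{equation}\label{emp}
\big|\|f\|_n-\|f\|_C\big|\le\vt\|f\|_W,\qquad|(\hC-C)(f,f')|\le\vt\|f\|_\lambda\|f'\|_\lambda .
\end{equation}

\begin{lem}\label{first}
Let $f^*\in\cH_b$ possibly depend on $n$, with $\sigma\le K_0$ and $\lambda\|f^*\|_b^2\le K_0(n^{-1}+\lambda)$ for large $n$. Then $h=\tilde h+e$, where $\|e\|_\lambda=\vt r_n$ and
\begin{equation}\label{pw}
\E\|\tilde h\|_\lambda^2\le Kr_n^2,\qquad\E|\partial^\beta\tilde h(x)|^2\le K_\beta m^{2|\beta|}r_n^2\varpi(x)
\end{equation}
for $x,\beta$ as in Lemma~\ref{poly}(b). For every deterministic sequence $\xi=\xi_n$ and every $T>0$,
\begin{equation}\label{tight}
\limsup_n\Pr(\|h_\xi\|_n>Tr_n)\le K/T^2 .
\end{equation}
The constants depend on the targets only through $K_0$.
\end{lem}

\begin{proof}
The optimality condition of Step 1(a) is
\begin{equation}\label{normal}
\langle h,f\rangle_\lambda+(\hC-C)(h,f)=\zeta(f)-\lambda\langle f^*,f\rangle_b\qquad(f\in\cH_b).
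\end{equation}
Let $\tilde h$ represent the right side in the inner product $\langle\cdot,\cdot\rangle_\lambda$. By \eqref{var}, $\E\langle\tilde h,f\rangle_\lambda^2\le K(n^{-1}+\lambda)\|f\|_\lambda^2$ for deterministic $f$. Take for $f$ the representer of the functional $f'\mapsto\partial^\beta f'(x)$. Lemma~\ref{poly}(b) then gives the second bound in \eqref{pw}.

For an orthonormal basis $(\varphi_i)$ of $(\cH_b,\|\cdot\|_\lambda)$, the same lemma gives $\sum_i\varphi_i(x)^2\le Km^d\varpi(x)$. Therefore
\[
\E\|\tilde h\|_\lambda^2\le2\lambda\|f^*\|_b^2+\frac Kn\sum_i\|\varphi_i\|_C^2\le Kr_n^2 .
\]
By \eqref{emp} and \eqref{normal}, $e=h-\tilde h$ satisfies $\|e\|_\lambda\le\vt\|h\|_\lambda$. Hence $\|h\|_\lambda=O_P(r_n)$ and $\|e\|_\lambda=\vt r_n$. By Lemma~\ref{poly}(b), for each $k$,
\begin{equation}\label{Ck}
\|h\|_{C^k(Q)}=O_P(m^{d+2k}r_n),\qquad\|e\|_{C^k(Q)}=\vt r_n .
\end{equation}
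With \eqref{emp}, this gives $\|h_\xi\|_n\le\|\tilde h_\xi\|_C+\vt r_n$. Since $\E\|\tilde h_\xi\|_C^2\le Kr_n^2\int\varpi\,dP$, Markov's inequality proves \eqref{tight}.
\end{proof}

\section{Proofs of the Theoretical Results}

\subsection{Proof of Lemma~\ref{det}}

Expanding the quadratic loss at $\hf$ gives
\begin{equation}\label{F}
F(\xi)=\tfrac12\|\hf_\xi-\hf\|_n^2+\hz(\hf-\hf_\xi)\ge\tfrac12\|\hf_\xi-\hf\|_n^2 .
\end{equation}
To see the inequality, note that the regularizer of Step 1 is convex and does not increase under scaling. On the segment from $\hf$ to $\hf_\xi$ it is therefore at most its value at $\hf$, so $\hL\ge\hL(\hf)$ there. The derivative of $\hL$ at $\hf$ along the segment is $\hz(\hf-\hf_\xi)$, which must be non-negative.

Define $H(\xi)=(F(\xi)+\eta|\xi_S|_1+\delta^2)^{1/2}$. For $j\notin S$, differentiating the identity in \eqref{F} gives
\[
|\partial_jF|\le\mu_j(\sqrt{2F}+\delta)\le2\mu_jH,\qquad\text{and hence}\qquad|\partial_jH|\le\mu_j .
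\]
Call $\xi$ \emph{good} if $H(\xi)\le\sqrt{s\eta}+2\delta$. By \eqref{F}, a good point satisfies the asserted bound on $\|\hf_\xi-\hf\|_n$. It also has two further properties.
\begin{itemize}
\item[(A)] $\xi_j>0$ for all $j\in S$. Otherwise $s\ge1$ and $\widehat\Delta^2\le2H(\xi)^2\le\frac92s\eta$, contrary to the hypothesis.
\item[(B)] For $j\notin S$, the function $M$ is strictly increasing on the segment through $\xi$ in direction $j$. Indeed, $H\le\sqrt{s\eta}+3\delta$ on that segment, so
\[
\partial_jM\ge\eta-2\delta(\sqrt{s\eta}+3\delta)\ge\eta-\tfrac12\eta-\tfrac38\eta>0 .
\]
\end{itemize}

We have $H(\one)\le\sqrt{s\eta}+\delta$ and $\sum_{j\notin S}\mu_j\le\delta$. So the indicator vector $\one_S$ of $S$ is good. A global minimizer satisfies
\[
H(\hx)^2\le M(\hx)+\delta^2\le M(\one_S)+\delta^2=H(\one_S)^2 .
\]
It is therefore good, and (A) and (B) show that its support is $S$.

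For coordinate minimization we show by induction that $H\le H(\one)+\sum\mu_j$, where the sum runs over the coordinates $j\notin S$ visited so far, and that these coordinates are zero. This bound implies that the current point is good. A step in a coordinate of $S$ does not increase $H$, since $H^2-M$ is unchanged. By (B), the first step in a coordinate $j\notin S$ sets it to zero, which raises $H$ by at most $\mu_j$. Later steps in that coordinate leave it at zero. So all iterates are good, and by (A) their support is $S$ after one sweep. \qed

\subsection{Proof of Theorem~\ref{t1}}

The hypotheses imply $\delta_n\to0$. For $j\notin S$, the function $\partial_{\xi_j}\hf_\xi(x)=x_j(\partial_jh)(\xi\circ x)$ has $W$-norm $O_P(\delta_n)$, uniformly in $\xi$. As the limit of its Taylor polynomials, it lies in the $W$-closure of $\cH_b$. On that closure $g=C(f^*,\cdot)$, so
\[
\hz=(\hg-g)-(\hC-C)(f^*,\cdot)-\hC(h,\cdot)
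\]
has norm $O_P(\delta_n+n^{-1/2})$ there. The derivative bounds of Lemma~\ref{det} thus hold with some $\delta=O_P(\delta_n+n^{-1/2})$.

Next, $\|\hf_\xi-\hf\|_n\to\|f^*_\xi-f^*\|_C$ in probability, uniformly in $\xi$. The limit is continuous in $\xi$ and vanishes only if $\xi_S=\one$. Hence $\widehat\Delta\to\Delta>0$, and Lemma~\ref{det} applies with probability tending to one. Its last assertion gives $\|f^*_{\hx}-f^*\|_C\to0$, and so $\hx_S\to\one$ by compactness. \qed

\subsection{Proof of Theorem~\ref{t2}}

In Step 1(a) we have $\hz=\lambda\langle\hf,\cdot\rangle_b$ on $\cH_b$, so \eqref{F} becomes
\begin{equation}\label{F2}
F(\xi)=\tfrac12\|\hf_\xi-\hf\|_n^2+\lambda\sum_\alpha\frac{c_\alpha(\hf)^2}{b_\alpha}(1-\xi^\alpha).
\end{equation}
Note that $c_\alpha(\hf)=c_\alpha(h)$ whenever $\alpha$ involves a variable outside $S$.

\begin{proof}[Proof of (i)]
The hypothesis is $\eta\to0$ and $\eta\gg mr_n^2$. Put $k=d+2\nu+2$. Along those $n$ with $\eta\ge m^{2k+1}r_n^2$, the claim follows from Theorem~\ref{t1}, by \eqref{Ck} and Lemma~\ref{ident}. We may therefore assume that $\eta<m^{2k+1}r_n^2$. Write $\hx=(u,v)$ for the coordinates in $S$ and in $S^c$.

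We first localize $\hx$. From $M(\hx)\le M(\one)=d\eta$ and \eqref{F}, we get $\|\hf_{\hx}-\hf\|_n=\vt$. By \eqref{emp} and \eqref{Ck}, $\|f^*_{\hx}-f^*\|_C=\vt$. Lemma~\ref{ident} gives $|\one-u|_1=\vt$, so it remains to prove $v=0$. By \eqref{F2} and Lemma~\ref{first},
\[
F(\one_S)\le\tfrac12\|h_{\one_S}-h\|_n^2+\lambda\|h\|_b^2=O_P(r_n^2).
\]
Comparing $\hx$ with $\one_S$ gives
\begin{equation}\label{loc}
F(\hx)+\eta|v|_1\le F(\one_S)+\eta|\one-u|_1=O_P(r_n^2).
\end{equation}
Thus $|v|_1\le1/m$ with probability tending to one, and we work on this event.

Next we bound $G=\hf_{(u,v)}-\hf_{(u,0)}$, which equals
\[
G(x)=\sum_{j\notin S}v_jx_j\int_0^1(\partial_jh)(u\circ x_S,\,zv\circ x_{S^c})\,dz .
\]
Let $Y=[-1/m,1/m]^{S^c}$ and $Z(x_S)=\max_{j\notin S}\sup_{y\in Y}|\partial_j\tilde h(x_S,y)|$. By \eqref{Ck}, replacing $u$ by $\one$ and $h$ by $\tilde h$ changes the integrand by at most $\vt r_n$. Hence
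\[
|G(x)|\le|v|_1\big(Z(x_S)+\vt r_n\big),\qquad\|G\|_W\le K|v|_1\|h\|_{C^{\nu+1}(Q)} .
\]
The Sobolev inequality, rescaled to $Y$, reads
\[
\sup_Y\psi^2\le K\sum_{|\beta|\le d}\frac{m^{-2|\beta|}}{|Y|}\int_Y(\partial^\beta\psi)^2 .
\]
With \eqref{pw}, it gives $\E Z(x_S)^2\le Km^2r_n^2\varpi(x_S,0)$. So $\|Z\|_{L^2(P)}=O_P(mr_n)$, and \eqref{emp} yields $\|G\|_n\le|v|_1O_P(mr_n)$.

Finally we compare $\hx$ with $(u,0)$. If $\alpha$ involves a variable outside $S$, then $\hx^\alpha\le|v|_1$. By \eqref{F2}, \eqref{loc} and $|v|_1\le1/m$,
\[
\eta|v|_1\le F(u,0)-F(u,v)\le\|G\|_n\sqrt{2F(\hx)}+\tfrac12\|G\|_n^2+|v|_1\lambda\|h\|_b^2\le|v|_1O_P(mr_n^2).
\]
Since $\eta\gg mr_n^2$, this forces $v=0$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of (ii)]
Now $r_n^2\asymp m^d/n$, and sufficiency is part (i).

Suppose that $\eta\ge\eta_0>0$ along a subsequence. Take $f^*=1+\theta(x_1-\E X_1)$ with $0<\theta\le\frac12$ and $\theta^2<\eta_0$. This is a valid target in both models. By \eqref{W} and \eqref{Ck}, $\|h\|_{C^{\nu+1}(Q)}$ and the norm of $\hz$ on $W$ are $o_P(1)$. Differentiating \eqref{F} gives $\sup_\xi|\partial_1F|\le\theta^2+o_P(1)$. So $\hx_1=0$ with probability tending to one along the subsequence, and consistency fails.

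Suppose instead that $\eta\le K_1mr_n^2$ along a subsequence. We show that consistency fails for $f^*\equiv1$, by comparison with a target that has a narrow peak at the origin. Choose an odd integer $l\asymp m$ with $dl\le c_0m$, and put
\[
\chi(x)=\prod_{j=1}^d\frac{\sin(l\arcsin(x_j/a))}{l\,x_j/a}.
\]
This is a polynomial of degree $d(l-1)$ with $\chi(0)=1$. Its $j$th factor is at most $\min\{1,a/(l|x_j|)\}$ in absolute value. Hence $\|\chi\|_C^2\le Km^{-d}$, and $\|\chi_\xi\|_C^2\le K/J$ for $\xi=(J/m,0,\dots,0)$. Fix a large constant $J$. Since $|\chi|\le1$, Chebyshev's inequality shows that $\|\chi\|_n$ and $\|\chi_\xi\|_n$ are at most $1/8$ with probability tending to one.

For a constant $T$, let $q=Tr_n(\chi-\E\chi(X))$. Then $\|q\|_\infty\to0$ and $\|q\|_C^2\le KT^2/n$. By Lemma~\ref{poly}(c), $\lambda\|q\|_b^2=o(1/n)$. So $1+q$ is a valid target for large $n$, and Lemma~\ref{first} applies to it with $K_0$ independent of $T$.

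Let the data be generated by $1+q$, and let $T$ be large. By \eqref{tight}, for large $n$ there is an event of probability at least $1/2$ on which the bounds on $\chi$ hold and $\|h\|_n$, $\|h_0\|_n$ and $\|h_\xi\|_n$ are at most $Tr_n/16$. Here $h_0$ denotes scaling by the zero vector. On this event,
\[
\|\hf_0-\hf\|_n\ge\tfrac34Tr_n,\qquad\|\hf_\xi-\hf\|_n\le\tfrac38Tr_n .
\]
The sum in \eqref{F2} is largest at the zero vector. Therefore
\[
M(0)-M(\xi)\ge\tfrac15T^2r_n^2-K_1Jr_n^2>0
\]
once $T^2>5K_1J$. Thus the event $\mathcal E=\{M(\xi)<M(0)\}$, which depends only on the data, has probability at least $1/2$ under $1+q$.

Under the target $1$, the likelihood ratio of $1+q$ has second moment $(\E e^{q(X)^2/\sigma^2})^n$ in (R), and $(1+\|q\|_C^2)^n$ in (DR). Both are bounded by a constant $K_2$. By the Cauchy--Schwarz inequality, $\mathcal E$ has probability at least $1/(4K_2)$ under the target $1$. On $\mathcal E$ we have $\hx\ne0$, although $S=\emptyset$.
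\end{proof}

\begin{proof}[Proof of (iii)]
Fix $j$. Consider the polynomials of degree at most $c_0m$ that are $C$-orthogonal to $f^*$ and to all polynomials of degree at most $D$ not involving $x_j$. There are $O(m^{d-1})$ constraints, so this space has dimension $N\asymp m^d$. Let $q_1,\dots,q_N$ be a $C$-orthonormal basis of it.

By Lemma~\ref{first}, $\sqrt\lambda\|\hf_{\hx}\|_b\le\sqrt\lambda\|\hf\|_b=O_P(r_n)$. On the event $\hx_j=0$, the polynomial $\Pi\hf_{\hx}$ does not involve $x_j$. Lemma~\ref{poly}(a) and (c), \eqref{emp} and \eqref{normal} then give, uniformly in $i$,
\[
C(\hf-\hf_{\hx},q_i)=C(h,q_i)+\vt r_n=\zeta(q_i)+\vt r_n .
\]
Given the covariates, $(\zeta(q_i))_{i\le N}$ is a centered Gaussian vector with covariance $\sigma^2n^{-1}(\hC(q_i,q_k))_{i,k}$. By \eqref{emp} and Lemma~\ref{poly}(c), the matrix $(\hC(q_i,q_k))_{i,k}$ differs from the identity by $\vt$ in operator norm. Hence $\sum_i\zeta(q_i)^2=(1+o_P(1))\sigma^2N/n$.

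By Bessel's inequality and \eqref{emp}, on the event $\hx_j=0$,
\[
2d\eta\ge\|\hf-\hf_{\hx}\|_n^2\ge(1-\vt)\|\hf-\hf_{\hx}\|_C^2-\vt r_n^2\ge(1-o_P(1))\,\sigma^2N/n .
\]
Since $n\eta/m^d\to0$, the probability of this event tends to zero. A union bound over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

Let $P_n$ now denote the empirical law of the $x_i$, and let $|\alpha|=k$. By the noise assumption and Hoeffding's lemma, $\zeta(x^\alpha)$ and $(P_n-P)x^\alpha$ are centered and sub-Gaussian with variance proxy $(1+\sigma^2)a^{2k}/n$. Also $a^{-k}\ge(1-a)(k+1)$. So each exceeds $\frac\lambda2a^{k/2}$ in absolute value with probability at most
\[
2\exp\Big(-\frac{n\lambda^2a^{-k}}{8(1+\sigma^2)}\Big)\le2\Big(\frac\rho{8d}\Big)^{k+1}.
\]
There are at most $d^k$ multi-indices of degree $k$. Hence, with probability at least $1-\rho$, none of these thresholds is exceeded. We work on this event. On it, for all $f\in\cA$,
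\begin{equation}\label{ev}
|\zeta(f)|\le\tfrac\lambda2\|f\|_\omega,\qquad\|f\|_C\le\|f\|_n+\sqrt\lambda\|f\|_\omega .
\end{equation}
By \eqref{expand} and \eqref{ev}, the objective of Step 1(b) is coercive. It is weak-$*$ lower semicontinuous on $\cA\cong\ell_1$, because $x^\alpha\to0$ as $|\alpha|\to\infty$ for each $x\in Q$. So a minimizer exists.

\begin{proof}[Proof of (i)]
Put $V=\sum_{\alpha\in\cT}\omega_\alpha|c_\alpha(h)|$. The triangle inequality gives $\|f^*\|_\omega-\|\hf\|_\omega\le2V-\|h\|_\omega+2t$. Comparing $\hf$ with $f^*$, and using \eqref{expand} and \eqref{ev},
\[
\tfrac12\|h\|_n^2+\tfrac\lambda2\|h\|_\omega\le2\lambda V+2\lambda t .
\]
Lemma~\ref{compat}, \eqref{ev} and $\Gamma\sqrt\lambda\le\frac1{16}$ give $V\le\Gamma\|h\|_n+\frac3{16}\|h\|_\omega$. Therefore
\[
\tfrac\lambda8\|h\|_\omega\le2\lambda\Gamma\|h\|_n-\tfrac12\|h\|_n^2+2\lambda t\le2\lambda^2\Gamma^2+2\lambda t. \qedhere
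\]
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\delta_*=16(\lambda\Gamma^2+t)$, and for $j\notin S$ set
\[
\mu_j=\sum_\alpha\alpha_ja^{|\alpha|/2}|c_\alpha(h)|,\qquad\delta=\delta_*\max\big\{2,\ \sup_kka^{k/2}\big\}.
\]
By (i), $\sum_{j\notin S}\mu_j\le\delta$. Since $\hz=\zeta-\hC(h,\cdot)$ and $\|h\|_n\le\|h\|_\omega$,
\[
|\hz(x^\alpha)|\le(\tfrac\lambda2+\|h\|_n)a^{|\alpha|/2}\le\delta a^{|\alpha|/2}.
\]
The coefficients of $\partial_{\xi_j}\hf_\xi$ are at most $\alpha_j|c_\alpha(h)|$ in absolute value. So both derivative bounds of Lemma~\ref{det} hold, and $\eta\ge16(s+1)\delta^2$ for a suitable $K_a$.

It remains to bound $\widehat\Delta$ when $s\ge1$. Let $\xi_j=0$ for some $j\in S$, and put $\varphi=f^*-f^*_\xi$. Its coefficients are dominated by those of $f^*$, so Lemma~\ref{compat} gives $\|\varphi\|_\omega\le\frac87(\Gamma\|\varphi\|_C+t)$. By \eqref{ev}, $\|\varphi\|_n\ge\frac{13}{14}\|\varphi\|_C-\frac t{14}$. Also $\|h-h_\xi\|_n\le\|h\|_\omega\le\delta_*$. Hence
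\[
\widehat\Delta\ge\tfrac{13}{14}\Delta-\delta\ge\big(\tfrac{39}{14}-\tfrac14\big)\sqrt{s\eta}\ge\sqrt{5s\eta},
\]
and Lemma~\ref{det} applies.
\end{proof}

Both parts use the optimality of $\hf$ only against $f^*$ and along the segments from $\hf$ to $\hf_\xi$. They therefore remain valid under the restriction on the degree.

\subsection{Proof of Corollary~\ref{c1}}

(i) Here $\lambda\to0$. Let $\cT$ consist of the multi-indices supported in $S$ of degree at most $l$, where $l\ge1$. Then $\Gamma^2\le K_3^l$ for some $K_3>1$ depending only on $s$ and $B$, and $t=O(R^{-l})$. Choosing $l=\lfloor\log(1/\lambda)/\log(K_3R)\rfloor$ gives
\[
\lambda\Gamma^2+t=O(\lambda^\theta),\qquad\theta=\frac{\log R}{\log(K_3R)}>0 .
\]
By \eqref{dom} with $I=S$, analyticity and compactness, $\Delta$ is bounded away from zero uniformly in $d$. So Theorem~\ref{t3} applies for large $n$ whenever $\eta\to0$ and $\eta\gg\lambda^{2\theta}$. This includes $\eta=1/\log(1/\lambda)$. For entire $f^*$, the number $R$ may be arbitrarily large, so $\theta$ may be arbitrarily close to one.

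(ii) Take for $\cT$ the set of monomials of $f^*$. Then $t=0$ and $\Gamma\le2N(B\ell)^{3\ell}$. For large enough $K$, the stated conditions imply those of Theorem~\ref{t3}. \qed

\end{document}
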